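# Two-Factor Preconditioners for Directed Laplacians and Block Diagonally Dominant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2005, Maggs, Miller, Parekh, Ravi, and Woo showed that Räcke's decomposition tree can precondition the Laplacian of any undirected graph. Applying such a support tree amounts to multiplying by two matrices with $O(\log n)$ nonzeros per vertex. Their iteration bound depends on the expansion of the graph, and their analysis needs symmetry. We keep the two-factor form and remove both restrictions.

Let $A$ be a nonsingular $n\times n$ matrix, possibly nonsymmetric and complex, that is diagonally dominant by rows and by columns. We show that there are rectangular matrices $X$ and $Y$, with $\epsilon^{-2}\log^{O(1)}n$ nonzeros per row, such that $I-XY^*A$ has norm at most $\epsilon$ in an energy norm built from Schur complements. The sparsity bound does not depend on the entries or the condition number of $A$. The result extends to $r\times r$ block entries at a cost polynomial in $r$, and by scaling to all nonsingular M-matrices and H-matrices. For a grounded Eulerian Laplacian, one pair of factors preconditions every Schur complement, using only the rows of the retained vertices. The factors are found in a randomized preprocessing stage with polynomially many exact arithmetic operations and singular value decompositions.

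## 1 Introduction

Many computations solve $A\boldsymbol x=\boldsymbol b$ for one matrix $A$ and a long sequence of right-hand sides. It then pays to spend time in advance on a preconditioner that is cheap to apply. In parallel, the cost of applying it is governed by the number of sparse matrix-vector products that must follow one another. This paper asks how small that number can be.

One product is not enough. On an undirected path grounded at one end, a current injected at the other end changes the voltage across all $n$ edges, whereas a column with $s$ nonzeros changes it across at most $2s$. A support tree uses two products. The first gathers the right-hand side into clusters, which are extra nodes absent from the original graph. The second spreads the cluster values back to the vertices.

We show that two products suffice once the clusters may overlap and carry weights. This holds without symmetry, for every nonsingular matrix that is diagonally dominant by rows and columns. Up to scaling and the deletion of one state, the class includes the equations of every finite irreducible Markov chain. It also includes nonsingular connection Laplacians and their directed versions.

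### 1.1 Previous Work

Support trees are due to Gremban, Miller, and Zagha [8]. Maggs *et al.* [13] analyzed Räcke's trees [18] in this role. After polynomial preprocessing, and for polynomially bounded weights, they need $O(\log^4 n\sqrt{\Delta/\alpha})$ iterations of depth $O(\log n)$. Here $\Delta$ is the largest weighted degree and $\alpha$ is the edge expansion.

The nearly linear time solvers that began with Spielman and Teng [20] do not depend on expansion. Peng and Spielman [16] achieved polylogarithmic depth, and Kyng *et al.* [11] treated Hermitian block diagonally dominant matrices. Cohen *et al.* [7, 6] treated directed Laplacians, and Ahmadinejad *et al.* [1] treated M-matrices. For later work on directed solvers and the sparsifiers they use, see [15, 9, 14]. These preconditioners pass through a chain of sparse matrices whose length grows with $n$ or with the condition number. For general non-Hermitian dominant matrices with complex or block entries, we know of no published preconditioner of nearly linear size and polylogarithmic quality, at any depth.

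Products of two sparse triangular factors are widely used in practice [10, 3]. To our knowledge, they have no guarantee of both sparsity and accuracy over these classes.

Our proof borrows several ideas:

- Elimination of strongly dominant sets comes from [11, 6], and measuring error by a sum of symmetrized Schur complements comes from [6].
- Our multilevel family of columns resembles that of Bramble, Pasciak, and Xu [5], with local spectral spaces in the spirit of [21]. Compressing an operator in such a family goes back to [4].
- Lemma 3.5 is a nonsymmetric relative of the localization of electrical flows [19]. It and Lemma 4.1 use uniform convexity in the manner of Pisier [17].

### 1.2 Our results

Let $A$ consist of $n\times n$ blocks $A_{uv}\in\mathbb C^{r\times r}$, where $n\ge2$, and let $D$ be its block diagonal. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the spectral norm.

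**Definition 1.1** *The matrix $A$ is* dominant *if it is nonsingular, each $A_{uu}$ is Hermitian positive definite, and the least eigenvalue $d_u$ of $A_{uu}$ satisfies*
$$d_u\ge\sum_{v\ne u}\|A_{uv}\|\qquad\text{and}\qquad d_u\ge\sum_{v\ne u}\|A_{vu}\|.$$
*A* grounded Eulerian Laplacian *is a dominant matrix with $r=1$ and real nonpositive off-diagonal entries. A matrix with $nr$ rows is $s$-*sparse *if, for each vertex $u$, at most $s$ columns are nonzero in the $r$ rows of $u$.*

Positive definiteness of the diagonal blocks is only a normalization (Appendix C.2).

**Theorem 1.2** *Let $A$ be dominant and let $0<\epsilon<1$. There are $s$-sparse matrices $X$ and $Y$, with $s=O(\epsilon^{-2}r^{13}\log^{36}n)$, and a Euclidean norm $\|\cdot\|_{\mathcal E}$, such that for all $\boldsymbol x$,*
$$\|(I-XY^*A)\boldsymbol x\|_{\mathcal E}\le\epsilon\|\boldsymbol x\|_{\mathcal E}$$
*and*
$$|D^{-1/2}A\boldsymbol x|^2\le2\operatorname{Re}\boldsymbol x^*A\boldsymbol x\le\|\boldsymbol x\|_{\mathcal E}^2\le O(\log n)\,\boldsymbol x^*D\boldsymbol x.\tag{1.1}$$
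*If $A$ is real, $X$ and $Y$ can be taken real. They can be found with an expected $(nr)^{O(1)}$ exact arithmetic operations, random draws, and singular value decompositions.*

For directed Laplacians we prove more, in a norm that involves no choices. Let $A_K$ be the Schur complement of $A$ onto a vertex set $K$. For $\boldsymbol x\in\mathbb R^K$, put
$$\|\boldsymbol x\|_{(K)}^2=\max_{J\subseteq K}\ \boldsymbol x_J^{\mathsf T}A_J\boldsymbol x_J.$$
When $A$ is symmetric, this is the usual energy norm of $A_K$.

**Theorem 1.3** *Let $A$ be a grounded Eulerian Laplacian and let $0<\epsilon<1$. There are real $O(\epsilon^{-2}\log^{40}n)$-sparse matrices $X$ and $Y$, computable as above, such that for every vertex set $K$ and every $\boldsymbol x\in\mathbb R^K$,*
$$\|(I-X_KY_K^{\mathsf T}A_K)\boldsymbol x\|_{(K)}\le\epsilon\|\boldsymbol x\|_{(K)}.$$
*Here $X_K$ and $Y_K$ consist of the rows indexed by $K$. Moreover,*
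$$\boldsymbol x^{\mathsf T}A_K\boldsymbol x\le\|\boldsymbol x\|_{(K)}^2\le4(|K|+1)^2\,\boldsymbol x^{\mathsf T}A_K\boldsymbol x.\tag{1.2}$$

After preprocessing, and in exact arithmetic, the theorems have three immediate consequences.

1. **Shallow iterations.** An iteration consists of three matrix-vector products, with $O(\operatorname{nnz}(A)+nrs)$ work and $O(\log(nrs))$ depth. For a grounded Eulerian Laplacian with arbitrary weights, $t$ iterations leave relative error at most $2(n+1)\epsilon^t$ in the norm of $(A+A^{\mathsf T})/2$. Thus factors of size $n^{1+2\gamma}\log^{O(1)}n$ give inverse-polynomial error in $O(1/\gamma)$ products.
2. **Changing right-hand sides.** By storing $Y^*\boldsymbol b$, we can change an entry of $\boldsymbol b$, or read an entry of $XY^*\boldsymbol b$, in $O(s)$ worst-case time. The relative error in $\|\cdot\|_{\mathcal E}$ stays at most $\epsilon$ under every sequence of changes.
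3. **Vertex labels.** In Theorem 1.3, the two rows of a vertex form a short label. The labels of any set $K$ give an approximate inverse for the Markov chain watched on $K$.

As in [13], preprocessing is counted separately, and ours is not nearly linear. The exponents are large, and we do not improve the sequential running time of existing Laplacian solvers. For non-Hermitian $A$, a single step contracts in the norms stated above. We do not claim that it contracts in the norm of $(A+A^*)/2$.

## 2 Background

This section collects standard material. The proofs of the tools in Section 2.4 are in Appendix B.

### 2.1 Preconditioners

A preconditioner $Z$ defines the iteration $\boldsymbol x\leftarrow\boldsymbol x+Z(\boldsymbol b-A\boldsymbol x)$, which multiplies the error by $I-ZA$.

Consider a support tree in which the edge above the cluster $S$ has weight $c_S$. If the root is held at voltage zero, a demand $\boldsymbol b$ produces the leaf voltages $\sum_S\boldsymbol 1_S(\boldsymbol 1_S^{\mathsf T}\boldsymbol b)/c_S$. Hence $Z=XX^{\mathsf T}$, where $X$ has one column per cluster and its sparsity is the height of the tree. We will replace the indicators $\boldsymbol 1_S$ by functions that change slowly along a random walk.

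### 2.2 Notation and Preliminary Definitions

Let $V=\{1,\dots,n\}$, $\lambda=\log_2(n+1)$, and $q=1+1/\lambda$. The matrix $\operatorname{abs}(C)$ has the absolute values of the entries of $C$.

For a matrix $\zeta$, we write $\|\zeta\|_1$ and $\|\zeta\|_q$ for the $\ell_1$ and $\ell_q$ norms of the list of its column lengths. If $\zeta$ has at most $n+1$ columns, then
$$\|\zeta\|_1\le2\|\zeta\|_q.\tag{2.1}$$
Probability distributions are regarded as matrices with one row. If $z$ has $nr$ rows, then $z_u$ denotes the $r$ rows of vertex $u$.

Put $w_{uv}=\|A_{uv}\|$ for $u\ne v$. The *comparison matrix* $M$ has diagonal entries $d_u$ and off-diagonal entries $-w_{uv}$. **Until Appendix C we assume that $M$ is nonsingular.** This is automatic for a grounded Eulerian Laplacian, where $M=A$.

Add a *ground* vertex $0$, and let $w_{u0}$ and $w_{0u}$ be the sums of row $u$ and column $u$ of $M$. The resulting network is Eulerian: each vertex has equal incoming and outgoing weight. Its *walk* moves from $u\in V$ to $v$ with probability $P_{uv}=w_{uv}/d_u$ and stops at $0$. Since $M$ is nonsingular, it stops in finite expected time. We always set $z_0=0$.

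### 2.3 Elimination

Eliminating the vertices of $V\setminus K$ gives an Eulerian network on $K\cup\{0\}$ whose grounded Laplacian is $M_K$. Write $d^K_u$ for its degrees. Its weights are
$$w^K_{uv}=\sum w_{u_0u_1}P_{u_1u_2}\cdots P_{u_{k-1}u_k}\qquad(u\ne v),\tag{2.2}$$
where the sum is over paths $u=u_0,\dots,u_k=v$ with interior in $V\setminus K$. Paths may repeat vertices. The walk of this network is the original walk watched on $K\cup\{0\}$, with consecutive repetitions deleted. Elimination can be done in stages, so (2.2) also holds relative to any intermediate network.

**Lemma 2.1 (Comparison)** *For distinct $u,v\in K$, we have $\|(A_K)_{uv}\|\le w^K_{uv}$ and $\|(A_K)_{uu}-A_{uu}\|\le d_u-d^K_u$. In particular, the least singular value of $(A_K)_{uu}$ is at least $d_u^K>0$.*

**Proof** Eliminate one vertex $p$ at a time. By induction, block $(u,v)$ changes by a matrix of norm at most $w_{up}w_{pv}/d_p$, in the current weights. This is the amount by which $M_{uv}$ decreases. ■

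**Lemma 2.2 (Levels, after [11, 6])** *Let $h=\lceil16\ln n\rceil+1$. There are sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_h=\emptyset$ with the following property. Write $F_j=V_j\setminus V_{j+1}$, and let $w^j,d^j$ be the weights and degrees on $V_j$. Then*
$$\sum_{v\in F_j\setminus\{u\}}(w^j_{uv}+w^j_{vu})\le d^j_u/2\qquad\text{for all }u\in F_j.$$

**Proof** Pick each vertex of $V_j$ independently with probability $1/8$. By Markov's inequality, a picked vertex satisfies the condition relative to the picked set with probability at least $1/2$. Let $F_j$ consist of those that do. Its expected size is at least $|V_j|/16$, and we repeat until it is that large. ■

We fix these sets, put $V_{h+1}=\emptyset$, and write $A_j=A_{V_j}$. The *level-$j$ walk* is the walk on $V_j\cup\{0\}$. From a vertex of $F_j$, it leaves $F_j$ in one step with probability at least $1/2$.

A vector $\boldsymbol x$ is *harmonic off $K$* if $A\boldsymbol x$ vanishes outside $K$. In that case $A_J\boldsymbol x_J=(A\boldsymbol x)_J$ for every $J\supseteq K$. We omit the subscript on $\boldsymbol x$ when the restriction is clear.

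### 2.4 Three Tools

Let $\mathcal J(\zeta)$ be the gradient of $\frac12\|\zeta\|_q^2$ for the real inner product $\langle\zeta,\zeta'\rangle=\operatorname{Re}\operatorname{tr}\zeta^*\zeta'$. It multiplies each nonzero column $\boldsymbol c$ of $\zeta$ by $(\|\zeta\|_q/|\boldsymbol c|)^{2-q}$. Thus $\mathcal J(\zeta)=\zeta$ if $\zeta$ has at most one nonzero column.

**Lemma 2.3 (Convexity, from [2])** *For matrices $\zeta,\zeta'$ of the same shape,*
$$\tfrac12\|\zeta'\|_q^2-\tfrac12\|\zeta\|_q^2-\langle\mathcal J(\zeta),\zeta'-\zeta\rangle\ge\tfrac1{2\lambda}\|\zeta'-\zeta\|_q^2.$$

**Lemma 2.4 (Soft Partitions, after [12])** *For every pseudometric $\rho$ on $V$, there are functions $\phi_S:V\to[0,1]$, indexed by their supports $S$, that sum to $1$ and have the following properties. Each support has diameter at most $1/2$, each vertex lies in at most $2\lambda$ supports, and $|\phi_S(u)-\phi_S(v)|\le80\lambda^2\rho(u,v)$.*

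Repeated supports are counted separately. The last tool is a variant of the entrywise sampling in [7].

**Lemma 2.5 (Sampling)** *Let $C$ have $m$ rows and columns in total, let $\|\operatorname{abs}(C)\|\le\Gamma$, and let $0<\delta\le1$. There are matrices $C_1,C_2$ with $\|C-C_1-C_2\|\le\delta\Gamma$ such that each row of $C_1$ and each column of $C_2$ has $O(\delta^{-2}\log m)$ nonzeros.*

## 3 Dominant Matrices as Circuits

Maggs *et al.* compare circuits through the power they dissipate. We do the same, with two changes. We add up the power of all the levels, and we allow the voltage at a vertex to be a matrix. The second change lets us bound the absolute values that Lemma 2.5 requires. The longer proofs are in Appendix B.

### 3.1 Arcs and Power

Write each diagonal block of $A_j$ in polar form as $\Theta^j_uD^j_u$, with $\Theta_u^j$ unitary. Lemma 2.1 gives $D^j_u\succeq d^j_uI$. Let $\Theta_j$ and $D_j$ be the corresponding block diagonal matrices, and put $B_j=\Theta_j^*A_j$.

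Every square complex matrix of norm at most $1$ is the average of two unitaries, as its singular value decomposition shows. Hence $(B_j)_{uv}=-w^j_{uv}(\sigma+\sigma')/2$ for some unitaries $\sigma,\sigma'$. We replace the level-$j$ arc $(u,v)$ by two parallel arcs $e$, each of weight $w_e=w^j_{uv}/2$, and give them these unitaries as labels $\sigma_e$. Arcs at the ground are split in the same way and labeled $I$.

**Definition 3.1** *For a matrix $z$ with $nr$ rows, let*
$$\mathcal E_j(z)=\sum_{e=(u,v)\text{ of level }j}w_e\|z_u-\sigma_ez_v\|_1^2+2\sum_{u\in V_j}\|(D^j_u-d^j_uI)^{1/2}z_u\|_1^2.$$
*The* power *of $z$ is $\mathcal E(z)=\sum_{j<h}\mathcal E_j(z)$. For a vector, $\|\boldsymbol x\|_{\mathcal E}=\mathcal E(\boldsymbol x)^{1/2}$.*

**Lemma 3.2 (Power Dissipation)** *For every vector $\boldsymbol x$,*
$$|D_j^{-1/2}B_j\boldsymbol x|^2\le\mathcal E_j(\boldsymbol x)=2\operatorname{Re}\boldsymbol x^*B_j\boldsymbol x\le8\,\boldsymbol x^*D\boldsymbol x.$$

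Since $B_0=A$, this proves (1.1) and shows that $\|\cdot\|_{\mathcal E}$ is a norm.

A *form* is a function $\mathcal N(z)=\sum_t\|L_tz\|_1^2$, where the $L_t$ are finitely many fixed matrices. The power is a form. The square root of a form is a seminorm, and on vectors a form is a positive semidefinite quadratic form.

**Lemma 3.3 (Lifting)** *Let $\mathcal N$ be a form and let $\ell$ be a row vector with $|\ell\boldsymbol x|^2\le\mathcal N(\boldsymbol x)$ for all vectors $\boldsymbol x$. Then $\|\ell z\|_1^2\le\mathcal N(z)$ for all matrices $z$.*

**Proof** Add the columns of $z$, multiplied by scalars of modulus $1$, to obtain a vector $\boldsymbol x$ with $\ell\boldsymbol x=\|\ell z\|_1$. The triangle inequality gives $\mathcal N(\boldsymbol x)\le\mathcal N(z)$. ■

### 3.2 Power and Support

The matrix $A^*$ is also dominant, and the same sets $V_j$ serve for it. A prime on $\mathcal E$, $D_j$, $H_j$, $\Phi$, or $\Psi$ denotes the corresponding object for $A^*$.

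For $f\in F_j$, let $\boldsymbol\xi_{f,1},\dots,\boldsymbol\xi_{f,r}$ be orthonormal eigenvectors of $D_f^j$, with eigenvalues $\nu_{f,t}$. The matrix $H_j$ has one column for each pair $(f,t)$. This column equals $\nu_{f,t}^{-1/2}\boldsymbol\xi_{f,t}$ at $f$, vanishes on the rest of $V_j$, and is harmonic off $V_j$. Let $H_{j,t}$ consist of the columns with a given $t$.

**Lemma 3.4 (Support)** *For all vectors, $|\boldsymbol y^*A\boldsymbol x|\le2\|\boldsymbol x\|_{\mathcal E}\|\boldsymbol y\|_{\mathcal E'}$. Furthermore, there are matrices $G_j$ with $\|\operatorname{abs}(G_j)\|\le2\sqrt r$ such that*
$$A^{-1}=\sum_{j<h}H_jG_j(H'_j)^*.$$

The last lemma of this section says that the columns of $H_j$ dissipate little power even if they are not allowed to cancel one another.

**Lemma 3.5 (Localization)** *For $\boldsymbol y\in\mathbb R_{\ge0}^{F_j}$, the matrix $z=H_{j,t}\operatorname{diag}(\boldsymbol y)$ satisfies $\mathcal E(z)\le8\lambda h|\boldsymbol y|^2$.*

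## 4 Analyzing a Soft Decomposition

We will write $A^{-1}=\Phi C(\Phi')^*$ exactly, with $\Phi$ and $\Phi'$ sparse, and then replace $C$ by a sample $C_1+C_2$. The error splits as follows.

$$\|I-XY^*A\|_{\mathcal E\to\mathcal E}\ \le\ \prod\begin{cases}\|\Phi\|_{\ell_2\to\mathcal E}=O(\lambda^{3/2})&\text{Section 4.5}\\[2pt] \|C-C_1-C_2\|\le\delta\cdot O(r^{11/2}\lambda^{13})&\text{Section 4.6 and Lemma 2.5}\\[2pt] \|(\Phi')^*A\|_{\mathcal E\to\ell_2}=O(\lambda^{3/2})&\text{Section 4.5 and Lemma 3.4}\end{cases}$$

### 4.1 The Decomposition

For $v\in V\cup\{0\}$, let $p^j_v$ be the distribution of the first point of $V_j\cup\{0\}$ visited by the walk from $v$, counting time zero. Put
$$\rho_j(u,v)=\|p^j_u-p^j_v\|_1.$$
Since $p_v^{j+1}=\sum_fp^j_v(f)p_f^{j+1}$, we have $\rho_{j+1}\le\rho_j$. Distinct vertices have $\rho_0$-distance $2$, while $\rho_h=\rho_{h+1}=0$.

For $0\le j\le h+1$, apply Lemma 2.4 to $\rho_j$ and call the supports the *level-$j$ clusters*. The level-$0$ clusters are singletons. For $1\le j\le h+1$, define
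$$\mu_j(v)=\sum_{e\ni v}w_e\,\rho_{j-1}(e)^2.$$
Here $\rho_{j-1}(e)$ is the distance between the ends of $e$. The sum is over arcs of all levels that enter or leave $v$ and have both ends in $V$. We have $\mu_{j+1}\le\mu_j$ and $\mu_{h+1}=0$. The measure $\mu_j$ plays the role of Räcke's weight function, which records the boundaries of the next finer clusters.

### 4.2 Bounding the Boundary Met by a Walk

**Lemma 4.1** *Let $i<j\le h$. Run the level-$i$ walk $U_0,U_1,\dots$ from any vertex until the first time $\tau$ at which it lies in $V_j\cup\{0\}$. Then*
$$\mathbb E\sum_{t<\tau}\rho_{j-1}(U_t,U_{t+1})^2\le20\lambda.$$

**Proof** Write $p=p^{j-1}$. Apply Lemma 2.3 with $\zeta=p_{U_t}$ and $\zeta'=p_{U_{t+1}}$, and consider the expectation of $-\langle\mathcal J(\zeta),\zeta'-\zeta\rangle$ given $U_t=u$.

If $u\notin V_{j-1}$, then $p_u$ is the mean of $\zeta'$, so the expectation is zero. If $u\in F_{j-1}$, then $\mathcal J(p_u)=p_u$ is the point mass at $u$. The expectation is then the probability that the next visit to $V_{j-1}\cup\{0\}$ is not at $u$.

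Summed over $t<\tau$, these terms count in expectation the steps that the level-$(j-1)$ walk takes from $F_{j-1}$ before it reaches $V_j\cup\{0\}$. By Lemma 2.2, that expectation is at most $2$. The squared norms telescope to at most $1/2$. By (2.1), the sum in the statement therefore has expectation at most $8\lambda\cdot\frac52$. ■

### 4.3 Path Shortening

We next connect the vertices of a cluster by short paths of low congestion. Lemma 4.1 controls only the future of a walk, and without reversibility it does not control the past. We get around this by occasionally killing the walk as it crosses a boundary. This frees enough capacity to start new walks at both ends of the boundary arcs.

**Lemma 4.2** *Let $1\le j\le h$. There are forms $\mathcal R_v$, one for each $v$ with $\mu_j(v)>0$, such that for all $z$,*
$$\sum_v\mu_j(v)\mathcal R_v(z)\le O(\lambda^3)\,\mathcal E(z).\tag{4.1}$$
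*For any two such vertices $u,v$ in a common level-$j$ cluster, there is an $r\times r$ matrix $\Omega_{uv}$ of norm at most $1$ such that for all $z$,*
$$\|z_u-\Omega_{uv}z_v\|_1^2\le4\mathcal R_u(z)+4\mathcal R_v(z).\tag{4.2}$$

**Proof**

*Thinning.* Fix $i<j$. For $u,v\in V_i$, put $\eta_{uv}=\rho_{j-1}(u,v)^2/(800\lambda)$, and put $\eta=0$ on arcs at the ground. Let
$$a_u=\sum_vw^i_{uv}\eta_{uv},\qquad m^i_u=a_u+\sum_vw^i_{vu}\eta_{vu}.$$
Set $m^i=0$ outside $V_i$. Then $\mu_j(v)=800\lambda\sum_{i<j}m^i_v$ for $v\notin V_j$.

The *thinned walk* moves from $u$ to $v$ with probability $w^i_{uv}(1-\eta_{uv})/(d^i_u+a_u)$, and is killed with the remaining probability. Its transition probabilities are at most those of the level-$i$ walk. Its probability of being killed at $u$ is at most $2a_u/d_u^i$. By Lemma 4.1, it is killed before reaching $V_j\cup\{0\}$ with probability at most $2\cdot20\lambda/(800\lambda)=1/20$.

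Let $\tilde M$ be the matrix on $V_i$ with diagonal entries $d^i_u+a_u$ and off-diagonal entries $-w^i_{uv}(1-\eta_{uv})$. Its inverse is nonnegative and its column sums are at least $m^i$. Hence $(m^i)^{\mathsf T}\tilde M^{-1}\le\boldsymbol 1^{\mathsf T}$. If we start thinned walks with initial mass $m^i$, the expected number of visits to $u$ is therefore at most $d_u^i+a_u$. It follows that each path $u_0,\dots,u_k$ is traversed at most
$$w^i_{u_0u_1}\prod_{t=1}^{k-1}\frac{w^i_{u_tu_{t+1}}}{d^i_{u_t}}\tag{4.3}$$
times in expectation.

*Shortening.* Given a trajectory from $v$ to $V_j\cup\{0\}$, extract a sequence $v=v_0,v_1,\dots,v_k$ as follows. If $v_t\in F_l$ with $l<j$, let $v_{t+1}$ be the next point of the trajectory that lies in $V_l\cup\{0\}$ and differs from $v_t$. Regard this step as one of the two level-$l$ arcs from $v_t$ to $v_{t+1}$, chosen by a fair coin. The sequence ends where the trajectory does.

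For the unthinned walk, each step leaves $F_l$ with conditional probability at least $1/2$. So $\mathbb E k\le2h$, and $k>40h$ has probability at most $1/20$. Call a thinned trajectory *good* if it reaches $V_j\cup\{0\}$ and has $k\le40h$. This has probability at least $9/10$.

Let $f$ be the endpoint of a good trajectory. Let $e_1,\dots,e_k$ be its extracted arcs, and let $\sigma=\sigma_{e_1}\cdots\sigma_{e_k}$. By the triangle and Cauchy–Schwarz inequalities,
$$\|z_v-\sigma z_f\|_1^2\le40h\sum_{t=1}^k\|z_{v_{t-1}}-\sigma_{e_t}z_{v_t}\|_1^2.\tag{4.4}$$

For $v\notin V_j$, choose $i<j$ with probability proportional to $m_v^i$ and run the corresponding thinned walk. Define $\mathcal R_v(z)$ as the expectation of the right side of (4.4), counting zero when the trajectory is not good. For $v\in V_j$, use the empty trajectory and put $\mathcal R_v=0$.

*Congestion.* An extracted level-$l$ step from $u$ to $v$ contains a segment of the trajectory from $u$ to $v$ with interior outside $V_l$. Different steps contain different segments. By (4.3) and (2.2), the walks started with mass $m^i$ use each arc $e$ at most $w_e$ times in expectation. Summing over $i$ gives (4.1), with the factor $800\lambda\cdot h\cdot40h$.

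*Joining two paths.* Let $\tilde p_v(f)$ be the probability that the trajectory from $v$ is good and ends at $f$. Then $\tilde p_v\le p_v^j$, and $\tilde p_v$ has mass at least $9/10$. If $\rho_j(u,v)\le1/2$, then
$$\sum_f\min\{\tilde p_u(f),\tilde p_v(f)\}\ge\tfrac34-\tfrac2{10}>\tfrac12.$$
Choose $f$ with probability proportional to this minimum. Then independently choose good trajectories from $u$ and from $v$, conditioned to end at $f$. Let $\sigma_u$ and $\sigma_v$ be their label products. Each trajectory has at most twice its original probability, so $\mathbb E\|z_u-\sigma_uz_f\|_1^2\le2\mathcal R_u(z)$, and likewise for $v$. Now
$$z_u-\sigma_u\sigma_v^*z_v=(z_u-\sigma_uz_f)-\sigma_u\sigma_v^*(z_v-\sigma_vz_f).$$
Jensen's inequality gives (4.2) with $\Omega_{uv}=\mathbb E\,\sigma_u\sigma_v^*$. ■

### 4.4 Local Spaces

A support tree assigns one voltage to each cluster. In the presence of labels, we use a space of dimension at most $4r$ instead.

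For $W\subseteq V$, let $\mathcal E|_W$ be the sum of those terms of $\mathcal E$ that involve only vertices of $W\cup\{0\}$. For a cluster $S$ of level $j\ge1$, define the forms
$$\mathcal N_S(z)=\mathcal E|_S(z)+\sum_{v\in S}\mu_j(v)\mathcal R_v(z),\qquad\mathcal L_S(z)=\mathcal E|_S(z)+\sum_{v\in S}\mu_j(v)\|z_v\|_1^2.$$
Each vertex lies in at most $2\lambda$ clusters of level $j$. Hence (4.1) gives
$$\sum_{S\text{ of level }j}\mathcal N_S(z)\le O(\lambda^4)\,\mathcal E(z).\tag{4.5}$$

**Lemma 4.3** *For each cluster $S$ of level $j\ge1$, there is an $nr\times nr$ matrix $Q_S$ of rank at most $4r$ such that for all $z$,*
$$\mathcal L_S(z-Q_Sz)\le O(r^3)\,\mathcal N_S(z).$$
*At level $h+1$ we may take $Q_S=0$.*

**Proof** If $\mu_j(S)=0$, take $Q_S=0$. Otherwise, let $\pi$ be the restriction of $\mu_j$ to $S$, normalized to have mass $1$. Write $\|z\|_\pi^2=\sum_v\pi_v\|z_v\|_1^2$.

Consider the operator $(\Omega z)_u=\sum_v\pi_v\Omega_{uv}z_v$ on $L^2(\pi;\mathbb C^r)$. By (4.2) and Jensen's inequality,
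$$\mu_j(S)\|z-\Omega z\|_\pi^2\le8\mathcal N_S(z).$$
The squared Hilbert–Schmidt norm of $\Omega$ is at most $r$, so at most $4r$ of its singular values exceed $1/2$. Let $\Pi$ be the orthogonal projection onto the corresponding right singular vectors. Put $\Omega_0=\Omega(I-\Pi)$, which has norm at most $1/2$. Then
$$(I-\Omega_0)^{-1}=I+G,\qquad G=\Omega_0(I-\Omega_0)^{-1},$$
and $G$ has Hilbert–Schmidt norm at most $2\sqrt r$. The triangle and Cauchy–Schwarz inequalities, applied to the kernel of $G$, give $\|G\zeta\|_\pi\le2\sqrt r\|\zeta\|_\pi$ for every matrix $\zeta$.

If $\Pi z=0$, then $z=(I+G)(z-\Omega z)$ on the support of $\pi$. We conclude that
$$\Pi z=0\quad\Longrightarrow\quad\mathcal L_S(z)\le(1+72r)\,\mathcal N_S(z).\tag{4.6}$$

The vectors $\boldsymbol x\in\mathbb C^{nr}$ with $\Pi\boldsymbol x=0$ form a subspace of codimension at most $4r$. Since $\mathcal N_S$ is positive semidefinite, this subspace has an $\mathcal N_S$-orthogonal complement. Let $Q_S$ project onto that complement along the subspace.

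Choose an $\mathcal N_S$-orthogonal basis $\boldsymbol\gamma_t$ of the complement, and write $Q_S=\sum_t\boldsymbol\gamma_t\ell_t$. For vectors, $\mathcal N_S(\boldsymbol\gamma_t)|\ell_t\boldsymbol x|^2\le\mathcal N_S(\boldsymbol x)$. By Lemma 3.3,
$$\mathcal N_S(\boldsymbol\gamma_t\ell_tz)=\mathcal N_S(\boldsymbol\gamma_t)\|\ell_tz\|_1^2\le\mathcal N_S(z).$$
Hence $\mathcal N_S(z-Q_Sz)\le(4r+1)^2\mathcal N_S(z)$. Applying (4.6) to $z-Q_Sz$ finishes the proof. ■

For a level-$0$ cluster $S=\{v\}$, let $Q_S$ keep the coordinates of $v$ and set the others to zero.

### 4.5 Bounding $\Phi$

**Theorem 4.4** *There are matrices $\Phi$ and $\Psi$ with $\Phi\Psi=I$ such that $\Phi$ is $O(r\lambda^3)$-sparse and, for all vectors $\boldsymbol a$ and matrices $z$,*
$$\mathcal E(\Phi\boldsymbol a)\le O(\lambda^3)|\boldsymbol a|^2,\qquad\sum_i\|\Psi_iz\|_1^2\le O(r^4\lambda^{10})\,\mathcal E(z).$$
*Here $\Psi_i$ denotes row $i$ of $\Psi$.*

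**Proof** Consider pairs $(S,T)$ of intersecting clusters, where $S$ has level $j$, $T$ has level $j+1$, and $0\le j\le h$. Let
$$P_{ST}=\phi_S\phi_T(Q_S-Q_T),$$
where functions on $V$ act by multiplication. The sum $\sum_S\phi_SQ_S$ equals $I$ at level $0$ and vanishes at level $h+1$. By telescoping, $\sum P_{ST}=I$.

The range of $P_{ST}$ has dimension at most $8r$ and is supported on $S\cap T$. Choose an $\mathcal E$-orthonormal basis of each range, and let these vectors be the columns of $\Phi$. Let $\Psi\boldsymbol x$ list the coordinates of the vectors $P_{ST}\boldsymbol x$ in these bases. Then $\Phi\Psi=I$.

A vertex lies in at most $(h+1)(2\lambda)^2$ of the sets $S\cap T$, which gives the sparsity bound. Each term of $\mathcal E$ involves at most two vertices, so it meets $O(\lambda^3)$ of the ranges. Cauchy–Schwarz on each term gives the bound on $\mathcal E(\Phi\boldsymbol a)$.

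For the last bound, put $\psi=\phi_S\phi_T$. Then $|\psi(u)-\psi(v)|\le160\lambda^2\rho_j(u,v)$. We claim that for every matrix $\zeta$,
$$\mathcal E(\psi\zeta)\le O(\lambda^4)\Big(\mathcal E|_{S\cap T}(\zeta)+\sum_{v\in S\cap T}\mu_{j+1}(v)\|\zeta_v\|_1^2\Big).\tag{4.7}$$
For an arc $e=(u,v)$ with both ends in $S\cap T$, use
$$\psi(u)\zeta_u-\sigma_e\psi(v)\zeta_v=\psi(v)(\zeta_u-\sigma_e\zeta_v)+(\psi(u)-\psi(v))\zeta_u.$$
For an arc joining $u\in S\cap T$ and $v\in V\setminus(S\cap T)$, in either direction, the norm in question equals $|\psi(u)-\psi(v)|\,\|\zeta_u\|_1$. Terms that involve only one vertex of $V$ do not increase under multiplication by $\psi$. This proves (4.7).

Now write
$$P_{ST}z=\psi(z-Q_Tz)-\psi(z-Q_Sz),$$
and apply (4.7) to each part. The second part vanishes when $j=0$. A vertex lies in at most $2\lambda$ clusters of each level, and $\mu_{j+1}\le\mu_j$. Therefore
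$$\sum_{(S,T)}\mathcal E(P_{ST}z)\le O(\lambda^5)\sum_{j=1}^{h+1}\ \sum_{S\text{ of level }j}\mathcal L_S(z-Q_Sz)\le O(r^3\lambda^{10})\,\mathcal E(z),$$
by Lemma 4.3 and (4.5). Finally, Lemma 3.3 shows that each of the at most $8r$ rows $\Psi_i$ belonging to $(S,T)$ satisfies $\|\Psi_iz\|_1^2\le\mathcal E(P_{ST}z)$. ■

### 4.6 Bounding $\operatorname{abs}(C)$

Apply Theorem 4.4 to both $A$ and $A^*$, and put $C=\Psi A^{-1}(\Psi')^*$. Then $A^{-1}=\Phi C(\Phi')^*$.

**Lemma 4.5** $\|\operatorname{abs}(C)\|=O(r^{11/2}\lambda^{13})$.

**Proof** Let $\boldsymbol y\ge0$ and $z=H_{j,t}\operatorname{diag}(\boldsymbol y)$. Entry $i$ of $\operatorname{abs}(\Psi H_{j,t})\boldsymbol y$ equals $\|\Psi_iz\|_1$. Theorem 4.4 and Lemma 3.5 give
$$|\operatorname{abs}(\Psi H_{j,t})\boldsymbol y|^2\le O(r^4\lambda^{12})|\boldsymbol y|^2.$$
The norm of a nonnegative matrix is attained at a nonnegative vector. Combining the $r$ values of $t$, we get $\|\operatorname{abs}(\Psi H_j)\|^2=O(r^5\lambda^{12})$. The same bound holds for $\Psi'H_j'$. By Lemma 3.4,
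$$C=\sum_{j<h}(\Psi H_j)G_j(\Psi'H'_j)^*,$$
and the claim follows. ■

### 4.7 Our Bound on $I-XY^*A$

**Theorem 4.6** *If $A$ is dominant, $M$ is nonsingular, and $0<\epsilon<1$, there are $O(\epsilon^{-2}r^{13}\lambda^{36})$-sparse matrices $X$ and $Y$ such that for all $\boldsymbol b$,*
$$\|(A^{-1}-XY^*)\boldsymbol b\|_{\mathcal E}\le\frac\epsilon2\,\max_{\boldsymbol y\ne0}\frac{|\boldsymbol y^*\boldsymbol b|}{\|\boldsymbol y\|_{\mathcal E'}}.$$
*They can be taken real if $A$ is real.*

**Proof** Apply Lemma 2.5 to $C$ with $\delta=c\,\epsilon/(r^{11/2}\lambda^{16})$, for a small absolute constant $c$. The matrix $C$ has $O(nr\lambda^3)$ rows and columns. So the rows of $C_1$ and the columns of $C_2$ have $O(\epsilon^{-2}r^{12}\lambda^{33})$ nonzeros. Set
$$X=\begin{pmatrix}\Phi C_1&\Phi\end{pmatrix},\qquad Y=\begin{pmatrix}\Phi'&\Phi'C_2^*\end{pmatrix}.$$
These have the stated sparsity, and
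$$A^{-1}-XY^*=\Phi(C-C_1-C_2)(\Phi')^*.$$
The middle factor has norm $O(c\epsilon/\lambda^3)$. By Theorem 4.4, $\Phi$ contributes a factor $O(\lambda^{3/2})$, and
$$|(\Phi')^*\boldsymbol b|=\max_{|\boldsymbol a|=1}|(\Phi'\boldsymbol a)^*\boldsymbol b|\le O(\lambda^{3/2})\max_{\boldsymbol y\ne0}\frac{|\boldsymbol y^*\boldsymbol b|}{\|\boldsymbol y\|_{\mathcal E'}}.$$
This proves the bound.

If $A$ is real, Lemma 3.2 shows that both norms are invariant under conjugation. We may then replace $XY^*$ by its real part $\operatorname{Re}X\operatorname{Re}Y^{\mathsf T}+\operatorname{Im}X\operatorname{Im}Y^{\mathsf T}$, which at most doubles the sparsity. ■

Taking $\boldsymbol b=A\boldsymbol x$ and applying Lemma 3.4 gives the bound of Theorem 1.2 when $M$ is nonsingular. Appendix C.1 handles singular $M$.

It remains to account for preprocessing. In Lemma 4.2, the extracted sequence is itself a Markov chain, and its transition probabilities are found by solving linear systems. Dynamic programming over its at most $40h$ steps gives $\tilde p_v$, the coefficients of $\mathcal R_v$, and the conditional expectations of the label products. These determine $\Omega_{uv}$. Every other step is ball growing, dense linear algebra, or a random trial whose success can be checked. The total is as stated in Theorem 1.2.

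As an example, consider any discretization of a convection–diffusion equation that yields a nonsingular M-matrix. After the scaling of Appendix C.2, it has a two-factor preconditioner whose sparsity bound and contraction rate are independent of the mesh, the coefficients, and the strength of the convection.

## A Analyzing Directed Laplacians

### A.1 Description

Let $A=M$ be a grounded Eulerian Laplacian, and let all vectors be real. For $K\subseteq V$, put
$$\mathcal P_K(\boldsymbol x)=2\boldsymbol x^{\mathsf T}A_K\boldsymbol x=\sum_{u,v\in K\cup\{0\}}w^K_{uv}(\boldsymbol x_u-\boldsymbol x_v)^2.$$
On vectors, $\mathcal E=\mathcal E'=\sum_j\mathcal P_{V_j}$. Eliminating vertices of a directed network can increase the power. We show that our $h$ sets nevertheless account for all subsets at once.

### A.2 Bounding $\mathcal P_K$

**Lemma A.1** *If $\boldsymbol x$ is harmonic off $J$, then $\mathcal P_K(\boldsymbol x)\le24\sum_{f\in J}d^J_f\boldsymbol x_f^2$ for every $K$.*

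**Proof** After passing to $A_{K\cup J}$, we may assume that $V=K\cup J$. Write $\Sigma=\sum_{f\in J}d^J_f\boldsymbol x_f^2$. Harmonicity gives $\mathcal P_V(\boldsymbol x)=\mathcal P_J(\boldsymbol x)\le4\Sigma$.

By (2.2), $\mathcal P_K(\boldsymbol x)$ is a weighted sum of $(\boldsymbol x_{u_0}-\boldsymbol x_{u_k})^2$ over paths with ends in $K\cup\{0\}$ and interior in $W=V\setminus K\subseteq J$. The weights entering $W$ form the row vector $\boldsymbol 1^{\mathsf T}M_{WW}$. Hence these paths visit each $u\in W$ with total weight $d_u$, and they traverse each arc with total weight equal to its own.

If $k\le2$, bound the square by twice the sum of the squared differences along the path. If $k\ge3$, bound it by
$$4\big((\boldsymbol x_{u_0}-\boldsymbol x_{u_1})^2+\boldsymbol x_{u_1}^2+\boldsymbol x_{u_{k-1}}^2+(\boldsymbol x_{u_{k-1}}-\boldsymbol x_{u_k})^2\big).$$
Here $u_1$ is the tail of an arc of the path inside $J$, and $u_{k-1}$ is the head of such an arc. Since $w_{fg}\le w^J_{fg}$,
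$$\mathcal P_K(\boldsymbol x)\le4\mathcal P_V(\boldsymbol x)+4\sum_{f\ne g\in J}w_{fg}(\boldsymbol x_f^2+\boldsymbol x_g^2)\le24\Sigma.\qquad■$$

**Lemma A.2** *For all $K$ and $\boldsymbol x$, we have $\mathcal P_K(\boldsymbol x)\le96h\,\mathcal E(\boldsymbol x)$. Consequently,*
$$\frac{\|\boldsymbol x\|_{(V)}^2}{48h}\le\mathcal E(\boldsymbol x)\le2h\|\boldsymbol x\|_{(V)}^2.$$

**Proof** Let $\boldsymbol x^{(j)}$ be the difference between the harmonic extensions of $\boldsymbol x_{V_j}$ and $\boldsymbol x_{V_{j+1}}$. Then $\boldsymbol x=\sum_{j<h}\boldsymbol x^{(j)}$. The vector $\boldsymbol x^{(j)}$ is harmonic off $V_j$ and vanishes on $V_{j+1}$. On $F=F_j$, it equals $((A_j)_{FF})^{-1}(A_j\boldsymbol x)_F$.

By (B.1) below and Lemma 3.2,
$$\sum_{f\in V_j}d^j_f(\boldsymbol x_f^{(j)})^2\le4|D_j^{-1/2}A_j\boldsymbol x|^2\le4\mathcal E_j(\boldsymbol x).$$
Lemma A.1 gives $\mathcal P_K(\boldsymbol x^{(j)})\le96\mathcal E_j(\boldsymbol x)$. Now apply Cauchy–Schwarz to the $h$ summands. ■

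### A.3 Our Bound for All Schur Complements

**Proof of Theorem 1.3:** Apply Theorem 4.6 with $\epsilon/(96h^2)$ in place of $\epsilon$, taking real factors. Given $K$ and $\boldsymbol x\in\mathbb R^K$, let $\boldsymbol b$ be $A_K\boldsymbol x$ extended by zero. Since $(A^{-1})_{KK}=A_K^{-1}$, the vector $(I-X_KY_K^{\mathsf T}A_K)\boldsymbol x$ is the restriction to $K$ of $(A^{-1}-XY^{\mathsf T})\boldsymbol b$.

Apply Lemma 3.4 to $A_K$, with its own sequence of at most $h$ levels, and then apply Lemma A.2. For every $\boldsymbol y$, this gives
$$|\boldsymbol y^{\mathsf T}\boldsymbol b|\le4h\|\boldsymbol x\|_{(K)}\|\boldsymbol y_K\|_{(K)}\le4h\sqrt{48h}\,\|\boldsymbol x\|_{(K)}\|\boldsymbol y\|_{\mathcal E}.$$
Using Lemma A.2 once more, we obtain
$$\|(I-X_KY_K^{\mathsf T}A_K)\boldsymbol x\|_{(K)}\le\sqrt{48h}\cdot\frac{\epsilon}{192h^2}\cdot4h\sqrt{48h}\,\|\boldsymbol x\|_{(K)}=\epsilon\|\boldsymbol x\|_{(K)}.$$

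For (1.2), we follow the standard cycle argument. Write
$$\boldsymbol y^{\mathsf T}A_K\boldsymbol x=\sum w^K_{uv}\boldsymbol y_u(\boldsymbol x_u-\boldsymbol x_v),$$
and decompose the Eulerian network into weighted cycles of length at most $|K|+1$. On each cycle, we may subtract from $\boldsymbol y$ its value at one vertex. The contribution of the cycle is then at most its weight times the product of the total variations of $\boldsymbol x$ and $\boldsymbol y$ around it. By Cauchy–Schwarz,
$$|\boldsymbol y^{\mathsf T}A_K\boldsymbol x|\le(|K|+1)\sqrt{\mathcal P_K(\boldsymbol x)\mathcal P_K(\boldsymbol y)}.$$
For $J\subseteq K$, let $\boldsymbol y$ agree with $\boldsymbol x$ on $J$ and be harmonic off $J$ for $A_K^{\mathsf T}$. Then $2\boldsymbol y^{\mathsf T}A_K\boldsymbol x=\mathcal P_K(\boldsymbol y)=\mathcal P_J(\boldsymbol x)$. Hence $\mathcal P_J(\boldsymbol x)\le4(|K|+1)^2\mathcal P_K(\boldsymbol x)$. ■

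## B Proofs for Sections 2 and 3

**Proof of Lemma 2.3:** Ball, Carlen, and Lieb [2] prove that in $L_q$, for $1\le q\le2$,
$$\tfrac12(\|f+g\|^2+\|f-g\|^2)\ge\|f\|^2+(q-1)\|g\|^2.$$
Our norm embeds isometrically in a real $L_q$ space: pair each column, viewed as a real vector, with a suitably scaled Gaussian vector. It follows that
$$t\mapsto\tfrac12\|\zeta+t(\zeta'-\zeta)\|_q^2-\tfrac{t^2}{2\lambda}\|\zeta'-\zeta\|_q^2$$
is continuous and midpoint convex, hence convex. Compare its value at $1$ with its tangent at $0$. ■

**Proof of Lemma 2.4:** Put $\delta=1/(8\lambda)$ and proceed in phases. At the start of a phase, all unassigned vertices are available. Pick an available vertex, and find the least integer $t\ge0$ such that its ball of radius $(t+1)\delta$ contains at most twice as many available vertices as its ball of radius $t\delta$. Then $t\le\lambda$. Assign the available vertices of the smaller ball to a new part, and make the larger ball unavailable. Repeat until no vertex is available.

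Each phase assigns at least half of the remaining vertices, so there are at most $2\lambda$ phases. Parts have diameter at most $1/4$, and two parts from the same phase are more than $\delta$ apart.

For a part $W$, put $g_W(v)=\max\{0,1-2\rho(v,W)/\delta\}$. These functions are $16\lambda$-Lipschitz, and their supports have diameter at most $1/4+\delta$. Supports from one phase are disjoint. The sum of all the functions is at least $1$ and is $64\lambda^2$-Lipschitz. Dividing each function by this sum gives the lemma. ■

**Proof of Lemma 2.5:** Let
$$S=\begin{pmatrix}0&\operatorname{abs}(C)\\\operatorname{abs}(C)^{\mathsf T}&0\end{pmatrix},\qquad\begin{pmatrix}\boldsymbol\alpha\\\boldsymbol\beta\end{pmatrix}=\Big(I-\frac S{2\Gamma}\Big)^{-1}\boldsymbol 1.$$
These vectors are positive and satisfy $\operatorname{abs}(C)\boldsymbol\beta\le2\Gamma\boldsymbol\alpha$ and $\operatorname{abs}(C)^{\mathsf T}\boldsymbol\alpha\le2\Gamma\boldsymbol\beta$.

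Let $k=10\delta^{-2}\ln(4m)$. Keep each entry independently with probability
$$\pi_{ij}=\min\Big\{1,\ \frac{k|C_{ij}|}{2\Gamma}\max\Big(\frac{\boldsymbol\alpha_i}{\boldsymbol\beta_j},\frac{\boldsymbol\beta_j}{\boldsymbol\alpha_i}\Big)\Big\},$$
and divide each kept entry by $\pi_{ij}$. Put it in $C_1$ if $\boldsymbol\beta_j\ge\boldsymbol\alpha_i$, and in $C_2$ otherwise. Each row of $C_1$ and each column of $C_2$ has at most $k$ entries in expectation. By Chernoff's bound, all of them have at most $2k$ with probability at least $3/4$.

If $0<\pi_{ij}<1$, then
$$\frac{|C_{ij}|}{\pi_{ij}}=\frac{2\Gamma}k\min\Big(\frac{\boldsymbol\alpha_i}{\boldsymbol\beta_j},\frac{\boldsymbol\beta_j}{\boldsymbol\alpha_i}\Big).$$
So each entry deviates from its mean by at most $R=2\Gamma/k$, and the variances in any row or column sum to at most $v=4\Gamma^2/k$. The matrix Bernstein inequality [22, Theorem 1.6] bounds the probability of spectral error at least $t$ by $m\exp(-t^2/(2v+2Rt/3))$. At $t=\delta\Gamma$, this is at most $1/4$. ■

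**Proof of Lemma 3.2:** Expand the squares in Definition 3.1. Each vertex has incoming and outgoing weight $d_u^j$, which gives $\mathcal E_j(\boldsymbol x)=2\operatorname{Re}\boldsymbol x^*B_j\boldsymbol x$.

Write $B_j=D_j^{1/2}(I-W)D_j^{1/2}$. The diagonal blocks of $W$ vanish, and $\|W_{uv}\|\le w^j_{uv}/\sqrt{d^j_ud^j_v}$. Schur's test with weights $\sqrt{d_u^j}$ gives $\|W\|\le1$. Therefore
$$|(I-W)\boldsymbol\xi|^2\le2\operatorname{Re}\boldsymbol\xi^*(I-W)\boldsymbol\xi\le4|\boldsymbol\xi|^2.$$
Take $\boldsymbol\xi=D_j^{1/2}\boldsymbol x$.

It remains to compare $D_j$ with $D$. By Lemma 2.1, $|D^j_u\boldsymbol c|\le2|A_{uu}\boldsymbol c|$ for all $\boldsymbol c$. Operator monotonicity of the square root gives $D_u^j\preceq2A_{uu}$. ■

**Proof of Lemma 3.4:** Let $F=F_j$, and take $W$ from the preceding proof. By Lemma 2.2 and Schur's test, the matrix of block norms of $W_{FF}$ has norm at most $1/2$. Since $D'_j=\Theta_jD_j\Theta_j^*$, we have
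$$((A_j)_{FF})^{-1}=D_j^{-1/2}\tilde G_j(D_j')^{-1/2},\qquad\tilde G_j=(I-W_{FF})^{-1}\Theta_j^*,\tag{B.1}$$
with all block diagonal matrices restricted to $F$. By the Neumann series, the matrix of block norms of $\tilde G_j$ has norm at most $2$. In particular, $\|\tilde G_j\|\le2$.

Block elimination gives
$$\boldsymbol y^*A_j\boldsymbol x-\boldsymbol y^*A_{j+1}\boldsymbol x=(A_j^*\boldsymbol y)_F^*\,((A_j)_{FF})^{-1}(A_j\boldsymbol x)_F.$$
By (B.1) and Lemma 3.2, the right side has modulus at most $2\sqrt{\mathcal E_j(\boldsymbol x)\mathcal E'_j(\boldsymbol y)}$. Summing over $j$ and applying Cauchy–Schwarz proves the first claim.

Let $E_j$ extend a vector on $F_j$ by zero on $V_{j+1}$ and harmonically off $V_j$. Let $E'_j$ do the same for $A^*$. Repeated use of the block inverse formula gives
$$A^{-1}=\sum_jE_j((A_j)_{F_jF_j})^{-1}(E'_j)^*.$$
We have $H_j=E_jD_j^{-1/2}O_j$ and $H_j'=E_j'(D_j')^{-1/2}O'_j$, where $O_j$ and $O'_j$ are block diagonal unitaries. So $G_j=O_j^*\tilde G_jO_j'$ gives the stated formula. Taking absolute values increases the norm of an $r\times r$ block by a factor of at most $\sqrt r$. Hence $\|\operatorname{abs}(G_j)\|\le2\sqrt r$. ■

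**Proof of Lemma 3.5:** For $i>j$, the matrix $z$ vanishes on $V_i$, so $\mathcal E_i(z)=0$. Fix $i\le j$.

For each level-$i$ arc $e=(u,v)$, apply Lemma 2.3 with $\zeta=z_u$ and $\zeta'=\sigma_ez_v$, multiply by $w_e$, and sum. The squared norms cancel, because the network is Eulerian and the labels are unitary. What remains is
$$\sum_{e=(u,v)}w_e\langle\mathcal J(z_u),z_u-\sigma_ez_v\rangle\ge\frac1{2\lambda}\sum_{e=(u,v)}w_e\|z_u-\sigma_ez_v\|_q^2.$$

Let $N\succeq0$, and let $\zeta$ have nonzero columns $\boldsymbol c$. Hölder's inequality with exponents $2/q$ and $2/(2-q)$ gives
$$\|N^{1/2}\zeta\|_q^2\le\|\zeta\|_q^{2-q}\sum_{\boldsymbol c}|\boldsymbol c|^{q-2}|N^{1/2}\boldsymbol c|^2=\langle\mathcal J(\zeta),N\zeta\rangle.$$
Apply this with $N=D^i_u-d^i_uI$ and $\zeta=z_u$ for every $u\in V_i$, and add the results to the preceding inequality. Using (2.1), we obtain
$$\sum_{u\in V_i}\langle\mathcal J(z_u),(B_iz)_u\rangle\ge\frac{\mathcal E_i(z)}{8\lambda}.$$

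On the left, $(B_iz)_u=0$ for $u\notin V_j$, and $z_u=0$ for $u\in V_{j+1}$. For $f\in F_j$, the only possibly nonzero column of $z_f$ is column $f$, which equals $\boldsymbol y_f\nu_{f,t}^{-1/2}\boldsymbol\xi_{f,t}$. Hence $\mathcal J(z_f)=z_f$. The same column of $(B_iz)_f=(\Theta_f^i)^*(A_jz)_f$ has length $\boldsymbol y_f\nu_{f,t}^{1/2}$. So the term of $f$ is at most $\boldsymbol y_f^2$.

We conclude that $\mathcal E_i(z)\le8\lambda|\boldsymbol y|^2$. Summing over $i$ proves the lemma. ■

## C Extensions

### C.1 Singular comparison matrices

Suppose that $A$ is dominant but $M$ is singular, as can happen for a connection Laplacian. The first inequality of (1.1) still holds, since its proof uses only $\|W\|\le1$. Let
$$\kappa=\|D^{1/2}A^{-1}D^{1/2}\|\ge\tfrac12,\qquad\delta=\frac{\epsilon}{64\sqrt h\,\kappa^2},\qquad\hat A=A+\delta D.$$
The comparison matrix of $\hat A$ is strictly diagonally dominant, hence nonsingular. Construct $Z=XY^*$ and $\mathcal E$ for $\hat A$, with accuracy $\epsilon/2$. Then
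$$2\operatorname{Re}\boldsymbol x^*A\boldsymbol x\le\mathcal E(\boldsymbol x)\le16h\,\boldsymbol x^*D\boldsymbol x,$$
which gives (1.1). In particular, $|D^{1/2}\boldsymbol x|\le\kappa\|\boldsymbol x\|_{\mathcal E}$.

Since $\delta\kappa\le1/2$, we have $\|D^{1/2}\hat A^{-1}D^{1/2}\|\le2\kappa$. Therefore
$$\|ZD\boldsymbol x\|_{\mathcal E}\le2\|\hat A^{-1}D\boldsymbol x\|_{\mathcal E}\le16\sqrt h\,\kappa^2\|\boldsymbol x\|_{\mathcal E}.$$
It follows that $I-ZA=(I-Z\hat A)+\delta ZD$ has norm at most $\epsilon$. This completes the proof of Theorem 1.2.

### C.2 H-matrices and Markov chains

A nonsingular block *H-matrix* is one whose comparison matrix $M$ has a nonnegative inverse, where $d_u$ now denotes the least singular value of $A_{uu}$. For $r=1$, this class contains all nonsingular M-matrices.

The vectors $\boldsymbol\alpha=M^{-\mathsf T}\boldsymbol 1$ and $\boldsymbol\beta=M^{-1}\boldsymbol 1$ are positive, and $\operatorname{diag}(\boldsymbol\alpha)M\operatorname{diag}(\boldsymbol\beta)$ has positive row and column sums. Scale the block rows and columns of $A$ in the same way. Then multiply each block row by a unitary that makes its diagonal block positive definite. The result is a dominant matrix $RAS$, with $R$ and $S$ block diagonal. If the dominance inequalities already hold, only the unitaries are needed.

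Let $X$ and $Y$ be the factors for $RAS$. Then $SX$ and $R^*Y$ have the same sparsity. They precondition $A$ to accuracy $\epsilon$ in the norm $\|S^{-1}\boldsymbol x\|_{\mathcal E}$.

If $P$ is the transition matrix of a finite irreducible chain with stationary distribution $\boldsymbol\pi$, then $\operatorname{diag}(\boldsymbol\pi)(I-P)$ is an Eulerian Laplacian. Deleting one state gives a matrix to which Theorem 1.3 applies.

### C.3 Hermitian matrices

If $A$ is Hermitian and dominant, it is positive definite, and $\boldsymbol x^*A_j\boldsymbol x\le\boldsymbol x^*A\boldsymbol x$ for every $j$. Hence
$$2\boldsymbol x^*A\boldsymbol x\le\mathcal E(\boldsymbol x)\le4h\,\boldsymbol x^*A\boldsymbol x.$$
The constant allows for the perturbation of Appendix C.1, where $\hat A\preceq2A$.

Apply Theorem 1.2 with accuracy $\epsilon/\sqrt{2h}$, and put $Z=\frac12(XY^*+YX^*)$. This is again a product of two $O(\epsilon^{-2}r^{13}\log^{37}n)$-sparse factors, and
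$$(1-\epsilon)A^{-1}\preceq Z\preceq(1+\epsilon)A^{-1}.$$
For nonsingular connection Laplacians, the guarantee therefore takes the usual spectral form.
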